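# A Short Proof of the Sandwich Guarantee for Influence Minimization via Node Blocking

Claude

*Autonomous unpublished manuscript*

## Abstract

*Influence Minimization* (IMIN) asks which $k$ nodes of a graph should be blocked to reduce the expected spread of a seed set as much as possible. The main result of Wang et al. (2024) is a data-dependent approximation guarantee for IMIN, built on $(1-1/e-\epsilon)$-approximations of two submodular bounding functions. We give a short, self-contained proof that this guarantee is achievable on every instance. We grow one pool of samples until greedy coverage reaches a fixed threshold. A single comparison lemma then justifies both approximations and the final choice between them, and it removes a loss factor from the original ratio. A change of algorithm is necessary: we give an instance on which the original algorithm violates its guarantee. We recover the claimed sample complexity of lower bound maximization on all instances, and the claimed running time when the incoming probabilities at each node have bounded sum.

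## 1 Introduction

Misinformation travels through online social networks along the same links as any other content. One countermeasure is to block a few accounts before a cascade starts. Choosing these accounts is the *Influence Minimization* (IMIN) problem via node blocking [18, 19].

The objective of IMIN is not submodular [19], so the classical analysis of greedy selection does not apply. Wang et al. [16] therefore place it between two submodular functions, following the Sandwich strategy [9]. Their algorithm SandIMIN approximately maximizes each bound and then chooses among the resulting candidates. Its analysis adapts OPIM-C [14]. It needs an estimate of the spread, a lower bound on the optimum, a worst-case sample cap, a validation pool and two inverted concentration inequalities. Recently, X. Chen [4] simplified the sampling so that OPIM-C applies directly. That paper also found a gap in the final selection step and replaced the guarantee by one on the residual spread.

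However, this route still relies on the whole analysis of OPIM-C, and it does not yield the original inequality. In this paper, we observe that no function value has to be estimated. Every step of the Sandwich argument compares two counts, so it is enough to show that a comparison is reliable once the winning count is large. Our contributions are as follows.

- We prove the guarantees of [16] for the same bounding functions and for arbitrary graphs, probabilities and budgets. The factor $\frac{1-\gamma}{1+\gamma}$ disappears, and the failure probability drops from $3\delta$ to $\delta$. The proof quotes no concentration inequality and no lemma of [4, 14, 16].
- We show that the guarantee is false for SandIMIN as printed. Our theorem is accordingly about a simplified algorithm, PoolIMIN.
- We bound the expected sample size by one waiting time. The running time claimed in [16] follows under the edge probabilities used in its experiments. For general probabilities our time bound has an additional term.

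*The main argument is in Section 5. All remaining proofs are in the appendix.*

## 2 Preliminaries

We first fix the model, and then review the guarantee to be proved and its existing analyses.

### 2.1 Problem Definition

Let $G=(V,E)$ be a directed graph with $n$ nodes, $m$ edges and no isolated nodes. Each edge $\langle w,v\rangle$ carries a probability $p(w,v)$.

**Diffusion model.** We use the live-edge form of the *independent cascade* model [7]. A *realization* $\phi$ keeps each edge independently with its probability. We write $p(\phi)$ for the probability of $\phi$, and $R_\phi$ for the set of nodes reachable in $\phi$ from the seed set $S$. The expected spread is $\mu=\mathbb E|R_\phi|$.

**Problem statement.** For $A\subseteq V\setminus S$, a node $v\in R_\phi$ is *protected* by $A$ if every path from $S$ to $v$ in $\phi$ meets $A$. The *decreased spread* $D(A)$ is the expected number of protected nodes. Call $A$ *feasible* if $|A|\le k$. IMIN asks for a feasible set maximizing $D$.

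There are at most $N=(n-|S|+1)^k$ feasible sets. We assume that $k\ge1$ and that some edge leaves $S$ with positive probability, since otherwise the empty set is optimal.

### 2.2 Existing Solutions Revisited

**Bounding functions.** The bounds of [16] are described by two sets.

**Definition 2.1 (CP Set and LRR Set [16]).** Let $v\in R_\phi\setminus S$. The *common path (CP) set* $C_\phi(v)$ consists of the non-seed nodes that lie on every path from $S$ to $v$ in $\phi$. The *local reverse reachable (LRR) set* $L_\phi(v)$ consists of the nodes that reach $v$ in the subgraph of $\phi$ induced by $R_\phi\setminus S$. For all other $v$, both sets are empty.

The lower and upper bounding functions are
$$D^L(A)=\mathbb E\,\big|\{v: A\cap C_\phi(v)\ne\emptyset\}\big|,\qquad D^U(A)=\mathbb E\,\big|\{v: A\cap L_\phi(v)\ne\emptyset\}\big|.$$
Let $B_L^o$, $B^o$ and $B_U^o$ be feasible maximizers of $D^L$, $D$ and $D^U$. Our assumption gives $D^L(B_L^o)>0$.

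**SandIMIN.** Three procedures, LSBM, GSBM and the heuristic LHGA, produce candidates $B_L$, $B_U$ and $B_R$. SandIMIN estimates the residual spread of each to relative error $\gamma$ and returns the apparent best, $B$. Sections 5.1 and 5.2 of [16] assert that each of
$$D^L(B_L)\ge(1-1/e-\epsilon)\,D^L(B_L^o),\tag{1}$$
$$D^U(B_U)\ge(1-1/e-\epsilon)\,D^U(B_U^o)\tag{2}$$
holds with probability at least $1-\delta$. Section 5.3 there concludes that, with probability at least $1-3\delta$,
$$D(B)\ge\max\left\{\frac{D(B_U)}{D^U(B_U)},\frac{D^L(B_L^o)}{D(B^o)}\right\}\Big(1-\frac1e-\epsilon\Big)\frac{1-\gamma}{1+\gamma}\,D(B^o).\tag{3}$$

**The state-of-the-art approach.** X. Chen [4] shows that a realization with a uniformly random root gives unbiased estimators of all three functions. The resulting algorithm RF-S runs OPIM-C on such samples and retains the selection by residual spread.

**Limitations.** As [4] points out, a relative estimate of $\mu-D(A)$ is not a relative estimate of $D(A)$, so this selection does not justify (3). There is also a problem with (1). The concentration proof in [16] divides the coverage in one realization by the *expected* spread and treats the quotient as a number in $[0,1]$. A rare large cascade, of the kind considered by Sadeh et al. [13], breaks this step.

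**Example 2.2.** Let $S=\{z\}$, $k=1$ and $r>10$. The seed points to $a_1$ and $a_2$, and each of these points to all of $c_1,\dots,c_{30}$. The seed also points to $b$, which points to $r-1$ further leaves. The edge $\langle z,b\rangle$ has probability $10/r$, and all other edges have probability $1$.

Then $\mu=43$ and $D(\{b\})=D^L(\{b\})=10$. Every other single blocker has $D=D^L\le1$. For the blocker $b$, the quotient above equals $r/43$ with probability $10/r$.

**Proposition 2.3.** *In Example 2.2, let $\epsilon=0.2$, $\gamma=0.1$ and $\delta=0.01$. Let LSBM estimate the spread to relative error $\beta=0.1$, and let greedy ties be broken in favor of $a_1$. For all large $r$, LSBM violates (1) with probability above $0.99$, and SandIMIN violates (3) with probability above $0.6$.*

## 3 Sandwich Approximation Strategy

**Overview of PoolIMIN.** We keep the two bounding functions and the three candidates, but make every decision on one pool of samples. Greedy coverage of its CP sets gives $B_L$, and greedy coverage of its LRR sets gives $B_U$. The output $B$ is the candidate that protects the most samples in the same pool. We will prove (1), (2) and
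$$D(B)\ge\max\left\{\frac{D(B_U)}{D^U(B_U)},\frac{D^L(B_L^o)}{D(B^o)}\right\}\Big(1-\frac1e-\epsilon\Big)\,D(B^o),\tag{4}$$
which implies (3) for every $\gamma\in[0,1]$.

**Roadmap.** Section 4 expresses $D^L$, $D$ and $D^U$ as means of indicators on a common sample space. Section 5.1 gives the comparison lemma, Section 5.2 proves the guarantee, and Section 5.3 bounds the cost.

## 4 Bounding Functions Estimation

We use the rooted samples of [4], keeping only those whose root is reached.

**Definition 4.1 (Sample).** Draw a realization $\phi$ and an independent uniform node $v\in V$. Redraw both until $v\in R_\phi$. The resulting pair $x=(\phi,v)$ is a *sample*.

For $A\subseteq V\setminus S$, define three indicators of a sample:
$$\ell_A=\mathbf 1[A\cap C_\phi(v)\neq\emptyset],\qquad d_A=\mathbf 1[A\text{ protects }v],\qquad u_A=\mathbf 1[A\cap L_\phi(v)\neq\emptyset].$$

**Lemma 4.2.** *On every sample, $\ell_A\le d_A\le u_A$. Their means are $D^L(A)/\mu$, $D(A)/\mu$ and $D^U(A)/\mu$, respectively.*

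The unknown factor $\mu$ cancels whenever two means are compared, so we never need its value.

## 5 Bounding Functions Maximization

Let $x_1,x_2,\dots$ be independent samples. For a function $X$ of a sample, put $Cov_t(X)=\sum_{i\le t}X(x_i)$. Write $\rho=1-1/e$.

### 5.1 Comparing Two Counts

Fix a threshold $T>0$. We say that $X$ *beats* $Y$ at time $t$ if
$$Cov_t(X)\ge\max\{T,\ Cov_t(Y)\}.$$

**Lemma 5.1 (Comparison).** *Let $X,Y$ be functions from samples to $[0,1]$, and let $0<\eta<1$. If $\mathbb EX\le(1-\eta)\mathbb EY$, then the probability that $X$ ever beats $Y$ is at most $e^{-\eta^2T/4}$.*

This bound depends on neither the size of the means nor the time of the comparison. This is why we need no lower bound on the optimum and no cap on the number of rounds.

We also use the classical guarantee for Max-Coverage, which picks $k$ times a non-seed node that meets the most sets not yet met.

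**Lemma 5.2 ([10]).** *On any finite list of sets, the output of Max-Coverage meets at least $\rho$ times as many sets as any feasible set does.*

### 5.2 The PoolIMIN Algorithm

> **Algorithm 1: PoolIMIN**
>
> **Input:** $G$, $S$, $k$, parameters $\epsilon,\delta\in(0,1]$, and any feasible set $B_R$ (for instance, the output of LHGA).
>
> 1. Set $T\leftarrow\lceil 8\epsilon^{-2}\ln(4N^2/\delta)\rceil$ and $t\leftarrow T$.
> 2. Extend the pool to $x_1,\dots,x_t$.
> 3. Let $B_L$ and $B_U$ be the outputs of Max-Coverage on its CP sets and on its LRR sets, respectively.
> 4. If $Cov_t(\ell_{B_L})<T$ or $Cov_t(u_{B_U})<T$, double $t$ and go to Line 2.
> 5. Return a set $B\in\{B_L,B_U,B_R\}$ with the largest $Cov_t(d_B)$.

**Deriving the sample size.** By Lemmas 4.2 and 5.2, both counts in Line 4 are at least $\rho\,Cov_t(\ell_{B_L^o})$. Let $\tau$ be the first time at which $Cov_t(\ell_{B_L^o})=\lceil T/\rho\rceil$. The loop ends in any round with $t\ge\tau$. Since $\tau\ge T$, the final pool size $\theta$ is at most $2\tau$. Now $\tau$ is a sum of $\lceil T/\rho\rceil$ geometric waiting times, each of mean $\mu/D^L(B_L^o)$. Hence
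$$\mathbb E\theta\le 2\lceil T/\rho\rceil\,\frac{\mu}{D^L(B_L^o)}.\tag{5}$$
In particular, the algorithm terminates almost surely.

**Putting together.** Let $\eta=3\epsilon/4$, so that $e^{-\eta^2T/4}\le\delta/(4N^2)$. Consider the at most $4N^2$ pairs $(X,Y)$ of the forms
$$(\ell_A,\rho\ell_{A'}),\qquad(u_A,\rho u_{A'}),\qquad(d_A,\rho\ell_{A'}),\qquad(d_A,d_{A'}),$$
with $A,A'$ feasible. By Lemma 5.1 and a union bound, the following holds with probability at least $1-\delta$:

> For each of these pairs, if $X$ ever beats $Y$, then $\mathbb EX\ge(1-\eta)\mathbb EY$.

Assume this event. It covers all feasible sets and all times, so it applies to the sets chosen by the algorithm at time $\theta$.

By Line 4 and Lemma 5.2, $\ell_{B_L}$ beats $\rho\ell_{B_L^o}$ and $u_{B_U}$ beats $\rho u_{B_U^o}$. Lemma 4.2 turns these comparisons into
$$D^L(B_L)\ge(1-\eta)\rho\,D^L(B_L^o),\qquad D^U(B_U)\ge(1-\eta)\rho\,D^U(B_U^o).\tag{6}$$

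By Line 5,
$$Cov_\theta(d_B)\ge Cov_\theta(d_{B_L})\ge Cov_\theta(\ell_{B_L})\ge T\quad\text{and}\quad Cov_\theta(d_B)\ge Cov_\theta(d_{B_U}).$$
Thus $d_B$ beats both $\rho\ell_{B_L^o}$ and $d_{B_U}$, which gives
$$D(B)\ge(1-\eta)\rho\,D^L(B_L^o),\qquad D(B)\ge(1-\eta)\,D(B_U).\tag{7}$$

Since $D^U(B_U^o)\ge D^U(B^o)\ge D(B^o)>0$, the right-hand inequalities of (6) and (7) yield
$$D(B)\ge(1-\eta)\frac{D(B_U)}{D^U(B_U)}\,D^U(B_U)\ge(1-\eta)^2\rho\,\frac{D(B_U)}{D^U(B_U)}\,D(B^o).\tag{8}$$

Finally, $(1-\eta)\rho\ge(1-\eta)^2\rho\ge\rho-\tfrac32\rho\epsilon\ge\rho-\epsilon$, because $\rho<2/3$. So (6) gives (1) and (2), while (8) and the left-hand inequality of (7) give (4). We have proved the main theorem.

**Theorem 5.3.** *For all $\epsilon,\delta\in(0,1]$, PoolIMIN terminates almost surely. With probability at least $1-\delta$, its sets $B_L$, $B_U$ and $B$ satisfy (1), (2) and (4) simultaneously, and hence also (3).*

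### 5.3 Complexity

Let $\Delta=\max_v\sum_w p(w,v)$, and let $\alpha$ denote the inverse Ackermann function. We count unit-cost operations on real numbers.

**Theorem 5.4.** *Let $K=k\ln(n-|S|+1)+\ln(1/\delta)$. In expectation, PoolIMIN uses $O\big(\frac{K\mu}{\epsilon^2D^L(B_L^o)}\big)$ samples and runs in time*
$$O\left(\frac{K\,\mu\,\big(m\,\alpha(m,n)+n\Delta\big)}{\epsilon^2\,D^L(B_L^o)}\right).$$

**Discussion.** The number of samples has the order claimed in [16] for LSBM, although each of our samples is preceded by rejected trials. The time bound includes those trials. When $n\Delta=O(m\,\alpha(m,n))$, the whole algorithm runs within the time claimed for LSBM alone. This covers the probabilities $p(w,v)=1/\mathrm{indeg}(v)$ used in the experiments of [16], for which $\Delta=1$.

We do not know how to remove the term $n\Delta$ in general, and we do not reprove the separate time bound stated for GSBM. Neither point restricts Theorem 5.3.

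## 6 Related Work

**Influence Maximization.** Kempe et al. [7] introduced the greedy framework, and Borgs et al. [1] reduced it to coverage of random sets. Sampling until a count reaches a threshold is the stopping rule of Dagum et al. [5]. Nguyen, Dinh and Thai [12] apply such a rule to greedy coverage with a doubling pool, as we do in Lines 2–4. Lemma 5.1 is an application of the standard exponential supermartingale method and Ville's maximal inequality [15]. Our simplification comes from applying it to a pair of counts, and from using it for the Sandwich selection as well. The algebra in (8) is that of Lu et al. [9]. Guo et al. [6] used subset sampling to accelerate cascade searches, as we do in Theorem 5.4.

**Influence Minimization.** Node blocking was studied by S. Wang et al. [18], and Xie et al. [19] brought dominator trees to it. The bounding functions and the form of the guarantee are due to [16]. The closest work to ours is [4], to which we owe the use of one collection of rooted samples for all three functions. Lemma 4.2 is a conditioned form of its identities. Similar conditioning appears in [11] for the linear threshold model.

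A later paper of Wang et al. [17] tightens the upper bound by using one shortest path in place of the LRR set. Our proof applies unchanged to that bound. J. Chen and Wang [3] reduce the sampling variance and certify their output on fresh validation samples, though their algorithm may stop with the target ratio uncertified.

## 7 Conclusion

The Sandwich guarantee for IMIN follows from the greedy coverage bound and one lemma on comparing counts. Making all decisions on one pool avoids both faulty steps of the original analysis and removes the loss in the final selection. It remains open here whether the originally claimed running time can be attained for arbitrary edge probabilities.

## Appendix

The first three proofs complete Theorem 5.3.

**Proof of Lemma 4.2.** A blocker lying on every path to $v$ protects $v$, so $\ell_A\le d_A$. If $A$ protects $v$, it meets a shortest path from $S$ to $v$. Only the first node of that path is a seed, so all its other nodes belong to $L_\phi(v)$. Hence $d_A\le u_A$.

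One trial produces $(\phi,v)$ with probability $p(\phi)/n$, and a trial is accepted with probability $\mu/n$. A sample therefore equals $(\phi,v)$ with probability $p(\phi)/\mu$ for each $v\in R_\phi$. Summing each indicator against these weights gives the corresponding function divided by $\mu$. ∎

**Proof of Lemma 5.1.** Put $b=1-\eta/2$ and $a=b/(1-\eta)$. Then $a>1>b>0$, and
$$(a-1)(1-\eta)=1-b,\qquad \frac1{ab}=1-\frac{\eta^2}{4b^2}\le e^{-\eta^2/4}.$$
By convexity on $[0,1]$,
$$a^Xb^Y\le\big(1+(a-1)X\big)\big(1-(1-b)Y\big)\le1+(a-1)X-(1-b)Y.$$
The hypothesis thus gives $\mathbb E[a^Xb^Y]\le1$.

Starting from $W_0=1$, multiply by $a^{X(x_t)}b^{Y(x_t)}$ at step $t$, and freeze the product $W_t$ once $X$ has beaten $Y$. Each new factor is independent of the past and has mean at most $1$, so $\mathbb EW_t\le1$ for all $t$. If $X$ first beats $Y$ at a time $j\le t$, then
$$W_t=a^{Cov_j(X)}b^{Cov_j(Y)}\ge(ab)^{Cov_j(X)}\ge e^{\eta^2T/4}.$$
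By Markov's inequality, this has probability at most $e^{-\eta^2T/4}$. Let $t\to\infty$. ∎

**Proof of Lemma 5.2.** Suppose a feasible set $A$ meets $c$ sets, and the nodes picked so far meet $g<c$. Some node of $A$ meets at least $(c-g)/k$ new sets. Each step therefore multiplies a positive gap $c-g$ by at most $1-1/k$. After $k$ steps the gap is at most $(1-1/k)^kc\le c/e$. ∎

**Proof of Theorem 5.4.** The sample bound is (5). For the time bound we use two published routines.

- Given $h$ probabilities $p_i$, after $O(h)$ preprocessing one can draw a subset containing each $i$ independently with probability $p_i$, in expected time $O(1+\sum_ip_i)$ [2].
- The dominator tree of a flow graph with $n$ nodes and $m$ edges can be built in time $O(m\,\alpha(m,n))$ [8].

Implement a trial as a search from $S$. When a reached node is processed, draw all its live out-edges with the first routine. The expected cost is proportional to $\mu$ plus the expected number of live edges drawn. At most $|R_\phi|$ of those edges discover a new node. An edge $\langle w,y\rangle$ is drawn live with $y$ already discovered with probability at most $\Pr[y\in R_\phi]\,p(w,y)$, because its draw is independent of the earlier search. These bounds sum to at most $\mu\Delta$. So a trial costs $O(\mu(1+\Delta))$ in expectation.

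A sample takes $n/\mu$ trials on average, so by Wald's identity it costs $O(n(1+\Delta))$. Its LRR set is found by one reverse search. Its CP set is read from the dominator tree, after adding a virtual source pointing to $S$. Since $n\le2m$, the expected total is $O(m\,\alpha(m,n)+n\Delta)$ per sample. As $\theta$ is a stopping time, Wald's identity multiplies this cost by $\mathbb E\theta$.

In a round with $t$ samples, Max-Coverage with maintained node counts takes $O(kn+tn)=O(tn)$ time, since $t\ge T\ge k$. The pool sizes sum to less than $2\theta$. Line 5 takes three searches per sample. These steps add $O(\theta m)$ time, and (5) completes the proof. ∎

**Proof of Proposition 2.3.** We follow the three procedures of [16, Section 5]. The seed has three out-neighbors and $k=1$, so none of them can return all out-neighbors.

*LSBM* computes an estimate $\hat I$ of the spread, which is $O(1)$ with probability at least $1-\delta/6$. Its lower bound $OPT^L$ is the largest activation probability of an out-neighbor of $z$, namely $1$. Its sample cap is then $\theta_{\max}=O(\hat I\log r/OPT^L)=O(\log r)$, and it selects its node using at most $2\theta_{\max}$ realizations.

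The probability that $\langle z,b\rangle$ is live in any of $O(\log r)$ realizations is $O(\log r/r)$. If it is live in none, $b$ has zero coverage and is not selected. Hence, with probability at least $1-\delta/6-o(1)$, we have $B_L\ne\{b\}$ and
$$D^L(B_L)\le1<(\rho-0.2)\cdot10.$$
This violates (1).

*GSBM* selects greedily from a growing list of LRR sets whose roots are uniform among the $r+32$ non-seed nodes. Such a set contains $a_1$ with probability $31/(r+32)$ and $b$ with probability $10/(r+32)$, and it never contains both. GSBM can return $b$ only if the count of $b$ at some time exceeds that of $a_1$. By the gambler's ruin formula, this has probability at most $10/31$.

*LHGA* selects the out-neighbor of $z$ with the largest product of activation probability and degree. This product is at least $30$ for $a_1$ and at most $10$ for $b$, so LHGA does not return $b$.

Thus, with probability at least $21/31-\delta/6-o(1)$, no candidate is $\{b\}$. This exceeds $0.6$ for large $r$. In that event $D(B)\le1$, whereas (3) requires $D(B)\ge(\rho-0.2)\cdot\frac{9}{11}\cdot10>3.5$. ∎
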